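# A classification of ergodic max-stable Markov chains with regular spatial laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovian models for spatial extremes are usually obtained by moving the current field, damping it and taking the maximum with an independent innovation. In this paper, we show that, for a class of spatial laws, this construction is forced. Consider a stationary ergodic max-stable Markov chain taking values in the continuous functions on a compact connected manifold without boundary. Assume that its law at a fixed date is regular: the spectral functions are positive and sufficiently differentiable, their measure class is invariant under multiplication by smooth positive functions, and their restrictions to disjoint closed sets are independent under an equivalent measure. Then the chain or its time reversal is a max-autoregression of order one, driven by a deterministic homeomorphism. No regularity of the transition kernel is assumed. The same holds on finitely many sites when the exponent measure is equivalent to Lebesgue measure. For Brown–Resnick laws on the sphere built from Whittle–Matérn fields of smoothness greater than two, the damping must be constant and the motion orthogonal. Allowing for reflections and time reversal, the recursion studied by Koch and Robert (2019) is then the only possible ergodic dynamics.

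## 1 Introduction

Max-stable processes arise as limits of pointwise maxima of random fields (de Haan, 1984) and are a standard tool for spatial extremes. When the fields are recorded at successive dates, a dynamics must also be specified. Davis et al. (2013) and Huser and Davison (2014) do so by including time among the coordinates of the spectral functions. Embrechts et al. (2016) proposed models which are Markov in time. On the unit sphere $\mathbb S^2$, they obey

$$X_t(s)=\max\{aX_{t-1}(Rs),\,(1-a)Z_t(s)\},\qquad t\in\mathbb Z,\ s\in\mathbb S^2,\tag{1}$$

where $a\in[0,1)$, $R$ is a rotation and the $Z_t$ are independent copies of an isotropic max-stable process. This is a spatial version of the max-autoregression treated by Davis and Resnick (1989). Koch and Robert (2019) proved its geometric ergodicity when the $Z_t$ are built from von Mises–Fisher storms.

Recursion (1) is convenient but very rigid: all storms follow the same solid rotation and decay at the same rate. One would like to allow winds and persistence that depend on the latitude, or storms that move and deform randomly. This raises the question of which dynamics are compatible with max-stability, the Markov property and a prescribed spatial law.

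For a single site, Dombry and Eyi-Minko (2014) showed that only max-autoregressions of order one and their time reversals occur. We know of no such classification for two or more sites. Papastathopoulos and Strokorb (2016) proved that conditional independence reduces to independence for max-stable vectors with a positive continuous density, but chains such as (1) have singular joint laws. Améndola et al. (2022) described conditional independence in max-linear networks, where the max-linear form is given in advance. The graphical models of Engelke and Hitz (2020) concern threshold exceedances rather than the max-stable law itself.

Our main result, Theorem 2, answers the question for ergodic chains on compact connected manifolds without boundary, when the spatial law is regular in the sense of Definition 2. The chain or its reversal must satisfy $X_t=\max\{w\cdot(X_{t-1}\circ\phi),Z_t\}$, with a deterministic weight $w$ and a deterministic homeomorphism $\phi$. Theorem 3 gives the same conclusion on finitely many sites when the exponent measure is equivalent to Lebesgue measure. Theorem 4 shows that, for regular Brown–Resnick laws, $w$ is constant and $\phi$ preserves the variogram. In the isotropic case on the sphere, this leaves exactly (1), with $R$ orthogonal, and its reversal. Some condition on the spatial law is needed, since the von Mises–Fisher law admits other dynamics (Remark 1).

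The proof starts from the conditional distributions obtained by Dombry and Eyi-Minko (2013). As in Dombry and Eyi-Minko (2014) and Papastathopoulos and Strokorb (2016), we rescale the process in order to separate an exponential factor from a polynomial one. We then exploit the two leading coefficients of the resulting polynomial identity and conclude by a topological argument.

Section 2 introduces the chains and the regular spatial laws. Section 3 turns the Markov property into an order relation between storms, Section 4 contains the classification, and Section 5 concludes. In what follows, $\vee$ denotes the pointwise maximum and $\|\cdot\|$ the uniform norm. Inequalities between functions, strict or not, are meant at every point.

## 2 Max-stable Markov chains and regular spatial laws

Let $S$ be a compact connected Riemannian manifold without boundary, of dimension $d\ge1$. Let $\mathcal C$ be the space of continuous functions from $S$ to $(0,\infty)$, with the uniform topology.

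**Definition 1.** A *max-stable Markov chain* is a stationary Markov chain $X=(X_t)_{t\in\mathbb Z}$ in $\mathcal C$ such that $(X_t(s))_{(t,s)\in\mathbb Z\times S}$ is max-stable with standard Fréchet margins. Its *spatial law* is the law of $X_0$. Ergodicity refers to the time shift.

By Giné et al. (1990), we may write $X=\bigvee_{f\in\Phi}f$, where $\Phi$ is a Poisson point process of non-negative continuous functions on $\mathbb Z\times S$, called *storms*. Its intensity $\mu$ is shift-invariant and satisfies $\mu(cA)=c^{-1}\mu(A)$ for $c>0$, as well as $\mu(\|f_0\|>1)<\infty$. The exponent measure of the spatial law is

$$\nu=\mu(f_0\in\cdot\,,\ f_0\ne0).$$

**Definition 2.** The spatial law is *regular* if the following assumptions hold.

**Assumption 1.** *The measure $\nu$ is carried by positive functions of class $C^d$.*

**Assumption 2.** *For every $\psi\in C^\infty(S)$, the image of $\nu$ under $h\mapsto he^\psi$ is equivalent to $\nu$.*

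**Assumption 3.** *For all disjoint non-empty closed sets $K,K'\subset S$, the image of $\nu$ under $h\mapsto(h|_K,h|_{K'})$ and that of $\nu\otimes\nu$ under $(h,h')\mapsto(h|_K,h'|_{K'})$ have the same null sets.*

Regularity depends only on the null sets of $\nu$. Assumption 2 implies that $\nu$ has full support in $\mathcal C$. It also implies that, for distinct points $s_0,\dots,s_j$, the vectors

$$\big(\log\{h(s_i)/h(s_0)\}\big)_{1\le i\le j}\qquad\text{and}\qquad\nabla\log h(s_0)\tag{2}$$

avoid any given Lebesgue-null set for $\nu$-almost every (a.e.) $h$. Indeed, their laws are quasi-invariant under all translations.

Let $W$ be a centred continuous Gaussian field with variogram $\Gamma(s,s')=\operatorname{Var}\{W(s)-W(s')\}$. The associated *Brown–Resnick law* has exponent measure

$$\nu=\int_0^\infty\mathbb P\big(re^{W-\operatorname{Var}(W)/2}\in\cdot\big)\,r^{-2}\,\mathrm dr,$$

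which depends only on $\Gamma$ (Kabluchko et al., 2009). The *Whittle–Matérn field* on $\mathbb S^2$ has covariance operator $C=\sigma^2(\kappa^2-\Delta)^{-\gamma}$, where $\sigma,\kappa>0$. Its smoothness is $\gamma-1$ (Lindgren et al., 2011).

**Proposition 1.** *For $\gamma>3$, the Brown–Resnick law associated with the Whittle–Matérn field on $\mathbb S^2$ is regular.*

*Proof.* The paths of $W$ are $C^2$ (Lang and Schwab, 2015, Section 4). Its variance is constant, and its Cameron–Martin space is the Sobolev space $H^\gamma$, which contains all smooth functions. Hence $\nu$ is equivalent to the law of $e^W$, and Assumptions 1 and 2 hold.

Take smooth functions $c_1,c_2$ with $c_1^2+c_2^2=1$, $c_1=1$ on $K$ and $c_2=1$ on $K'$. If $W'$ is an independent copy of $W$, then $c_1W+c_2W'$ has covariance operator

$$\tilde C=c_1Cc_1+c_2Cc_2=C-\tfrac12[c_1,[c_1,C]]-\tfrac12[c_2,[c_2,C]].$$

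Multiplication by a smooth function is bounded on $H^{-\gamma}$, and $\xi=c_1(c_1\xi)+c_2(c_2\xi)$. The quadratic forms of $C$ and $\tilde C$ are therefore comparable.

Each real power $C^r$ is a pseudodifferential operator of order $-2r\gamma$ (Seeley, 1967), and commutation with a smooth function lowers the order by one. Thus $C^{-1/2}(\tilde C-C)C^{-1/2}$ has order $-2$ and is Hilbert–Schmidt. By the Feldman–Hájek theorem, $W$ and $c_1W+c_2W'$ have equivalent laws. Restricting them to $K\cup K'$ gives Assumption 3. ∎

From now on, the spatial law is assumed regular. We fix a countable family $\Psi$ of smooth functions from $S$ to $[0,1]$. It contains the constant $1$ and, for any two disjoint closed sets, a function equal to $0$ on the first and to $1$ on the second. The next lemma allows us to perturb functions without leaving a set that is merely measurable.

**Lemma 1.** *Every Borel set $E\subset\mathcal C$ has a Borel subset $E^\circ$, called its core, which is contained in the support of $\nu|_E$, satisfies $\nu(E\setminus E^\circ)=0$, and has the following property. For all $h\in E^\circ$ and $\psi\in\Psi$, the set $\{\eta\in\mathbb R:he^{\eta\psi}\in E^\circ\}$ has Lebesgue density one at $0$.*

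*Proof.* Fix $\psi\in\Psi$ and consider the lines $\eta\mapsto he^{\eta\psi}$. By Fubini's theorem and Assumption 2, a Borel set which is Lebesgue-null on every line is $\nu$-null. Conversely, a $\nu$-null set is Lebesgue-null on the line through a.e. $h$.

Let $E_0=E\cap\operatorname{supp}(\nu|_E)$. Let $E_{j+1}$ consist of those $h\in E_j$ such that, on each of the countably many lines through $h$, the set $E_0$ has density one at $h$ and $E_0\setminus E_j$ is null. By Lebesgue's density theorem, each step removes a $\nu$-null set. It suffices to take $E^\circ=\bigcap_jE_j$. ∎

Let $\mathcal A$ be a Borel set of storms with $f_0\ne0$. We denote by $E(\mathcal A)$ a Borel subset of $\{f_0:f\in\mathcal A\}$ such that $\nu|_{E(\mathcal A)}$ is equivalent to $\mu(f\in\mathcal A,\,f_0\in\cdot)$. Such a set exists by inner regularity and the Radon–Nikodym theorem. Analytic sets will be replaced, without further comment, by Borel subsets of full measure.

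The *cells* of a function $x\in\mathcal C$ are the connected components of the set where it is differentiable.

**Lemma 2.** *For $\nu^{\otimes k}$-a.e. $(h^1,\dots,h^k)$, the function $x=\bigvee_ih^i$ has finitely many cells. On each cell, a single $h^i$ attains the maximum; we say that it wins the cell. The cells won by $h^i$ have pairwise disjoint closures, whose union is $\{h^i=x\}$.*

*Proof.* Apply Sard's theorem to the $C^d$ maps $(\log(h^i/h^j))_{j\in I}$, for $i\notin I$, and multiply the $h^j$ by generic constants. By homogeneity of $\nu$, almost every family has the following property: at each point, the logarithmic gradients of the functions attaining the maximum are affinely independent.

Hence $x$ is differentiable exactly where the maximum is attained only once. Moreover, near any point of $\{h^i=x\}$, the functions $\log(h^i/h^j)$, $j\ne i$, which vanish at that point are part of a coordinate system. In it, the set where $h^i$ is the only maximum is defined by the positivity of these coordinates. It is thus locally connected and has closure $\{h^i=x\}$. The result follows by compactness. ∎

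## 3 The Markov property as an order relation between storms

We fix integers $m,n\ge1$, points $u,v\in S$ and levels $\alpha,\beta>0$, and put

$$A_-=\{f:f_{-m}(u)>\alpha\},\qquad A_+=\{f:f_n(v)>\beta\}.$$

Both sets have finite $\mu$-measure. A storm has *type* $0$, $-$, $+$ or $\pm$ according to whether it belongs to neither set, to $A_-$ only, to $A_+$ only, or to both. This gives a decomposition $\nu=\nu_0+\nu_-+\nu_++\nu_\pm$. We write $E_0,E_-,E_+,E_\pm$ for the corresponding sets $E(\cdot)$.

A storm of $\Phi$ is *visible* if $f_0=X_0$ at some point. We use two results of Dombry and Eyi-Minko (2013).

First, consider the intensity $\lambda\mu$, $\lambda>0$, which corresponds to the Markov chain $\lambda X$. The family of visible storms has distribution

$$\sum_{k\ge1}\frac{\lambda^k}{k!}\,\mathbb 1_{\{f_0^i\not<x\text{ for all }i\}}\,e^{-\lambda\nu(h\not<x)}\,\mu(\mathrm df^1)\cdots\mu(\mathrm df^k),\qquad x=\bigvee_if^i_0.\tag{3}$$

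Given this family, the other storms form a Poisson process with intensity $\lambda\mu|_{\{f_0<x\}}$.

Second, condition on the values of $X_0$ at finitely many sites and on the partition of these sites according to the storm attaining the maximum. These storms are then independent, and the law of each depends only on the values and on its own block.

A *scenario* for $x$ is a partition of its cells together with a type for each block. The visible storms induce a scenario for $X_0$. A scenario is *possible* if it has positive conditional probability given $X_0=x$.

We call a random family $(H^1,\dots,H^k)$ *admissible*, with types $i_1,\dots,i_k$, if its law is absolutely continuous with respect to $\nu_{i_1}\otimes\dots\otimes\nu_{i_k}$. By (3), the maximum of an admissible family almost surely (a.s.) avoids any null set of the spatial law, and the scenario it induces is a.s. possible. Below, "a.e. $x$" refers to the spatial law.

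**Lemma 3.** *For a.e. $x$, there are numbers $\pi_\tau\ge0$, indexed by the partitions of the cells, and distributions $\rho_J$ on the types, indexed by the sets of cells, such that the scenario $(\tau,(i_J)_{J\in\tau})$ has conditional probability $\pi_\tau\prod_{J\in\tau}\rho_J(i_J)$. For a set $I$ of types, let*

$$Q_I(\lambda)=\sum_\tau\pi_\tau\lambda^{|\tau|}\prod_{J\in\tau}\rho_J(I),$$

*and write $Q$ when $I$ contains all four types. Then, for all $\lambda>0$,*

$$e^{\lambda\mu(A_-\cap A_+\cap\{f_0<x\})}\,Q(\lambda)\,Q_{\{0\}}(\lambda)=Q_{\{0,+\}}(\lambda)\,Q_{\{0,-\}}(\lambda).\tag{4}$$

*Proof.* Take a dense sequence of sites. Each of them a.s. lies in a cell. The $\sigma$-fields generated by the values and the partition of the first $j$ sites increase to the $\sigma$-field generated by $X_0$ and the partition of its cells. For large $j$, every cell contains one of these sites. The conditional law of the types is then a product, whose factor for the block $J$ depends only on $j$, $x$ and $J$. Martingale convergence gives the first claim.

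By (3), replacing $\mu$ by $\lambda\mu$ gives an equivalent spatial law and multiplies $\pi_\tau$ by $\lambda^{|\tau|}/Q(\lambda)$. The conditional probability that no storm lies in $A_-$ is therefore

$$e^{-\lambda\mu(A_-\cap\{f_0<x\})}\,Q_{\{0,+\}}(\lambda)/Q(\lambda).$$

Analogous formulas hold for $A_+$ and $A_-\cup A_+$. The absence of storms in $A_-$ is an event of the past, and their absence in $A_+$ is an event of the future. The Markov property thus yields (4) for a.e. $x$ and all rational $\lambda$, hence for all $\lambda$. ∎

We call $x$ *neutral* if $Q_{\{0\}}\ne0$, that is, if some possible scenario uses only type $0$. A *cover* is a maximum of finitely many elements of $E_0^\circ$. Covers exist because $\nu$ is infinite. A non-negative continuous function is *covered* if it lies strictly below a cover. By Lemma 1 with $\psi=1$, every cover is itself covered.

**Lemma 4.**

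1. *We have $\mu(A_-\cap A_+\cap\{f_0\text{ is covered}\})=0$.*
2. *For a.e. neutral $x$, no possible scenario uses type $\pm$.*
3. *Almost every $x$ such that $Q_{\{0,+\}}\ne0$ and $Q_{\{0,-\}}\ne0$ is neutral.*

*Proof.* A non-constant exponential is not a rational function. So (4) gives $\mu(A_-\cap A_+\cap\{f_0<x\})=0$ for a.e. neutral $x$.

The covered functions form a countable union of sets $\{h<e^{-\delta}z\}$, where $z$ is a cover and $\delta>0$. Draw independent functions from $\nu_0$ close to those which make up $z$. Their maximum is a.s. neutral and exceeds $e^{-\delta}z$. This proves the first claim.

Almost every neutral $x$ is a cover, so every function below it is covered, and the second claim follows. The third is immediate from (4). ∎

**Lemma 5.** *For a.e. $x$, a possible scenario remains possible when one of its blocks is split into two blocks of the same type.*

*Proof.* Suppose not. By (3), there is an admissible family $(H,H^2,\dots,H^k)$, with maximum $x$, such that splitting the block of $H$ into two parts $J_1,J_2$ a.s. gives an impossible scenario. Let $i$ be the type of $H$.

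By Lemmas 1 and 2, after conditioning on an event of positive probability, we may assume that there are deterministic disjoint closed sets $K_1,K_2$, functions $\psi_1,\psi_2\in\Psi$ and $\eta>0$ such that, for $r=1,2$:

- the closures of the cells in $J_r$ lie in $\operatorname{int}K_r$;
- $\psi_r=0$ on $K_r$ and $\psi_r=1$ on $K_{3-r}$;
- $\tilde H_r=He^{-\eta\psi_r}$ belongs to $E_i$.

Then $\tilde H_r=H$ on $K_r$, and $\tilde H_r<x$ outside $\operatorname{int}K_r$.

Let $\bar\nu_i$ be a probability measure equivalent to $\nu_i$. Draw $H_1'$ and $H'_2$ conditionally independently, $H'_r$ having law $\bar\nu_i$ conditioned to coincide with $H$ on $K_r$. By Assumption 3, the law of $(H|_{K_1},H|_{K_2},H^2,\dots,H^k)$ is absolutely continuous with respect to a product measure. Its first two factors may be taken to be the marginals of $\bar\nu_i$ on $K_1$ and $K_2$, because these dominate the laws of $H|_{K_1}$ and $H|_{K_2}$. Hence $(H'_1,H'_2,H^2,\dots,H^k)$ is admissible.

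By Assumption 2, the law of $\tilde H_r$ is absolutely continuous with respect to $\bar\nu_i$. Thus $\tilde H_r$ a.s. lies in the support of the conditional law of $H'_r$. With positive probability, therefore, $H'_r<x$ outside $\operatorname{int}K_r$ for $r=1,2$. On that event, the new family has maximum $x$ and induces the split scenario, a contradiction. ∎

We write $p_J=\rho_J(-)$ and $q_J=\rho_J(+)$. For distinct cells $k,l$, let $\pi_{kl}$ be the probability of the partition whose only non-singleton block is $\{k,l\}$.

**Lemma 6.** *For a.e. neutral $x$, we have $p_kq_k=0$ for every cell $k$, and $\pi_{kl}\,p_kq_l=0$ for all distinct cells $k,l$.*

*Proof.* Let $N$ be the number of cells. By Lemma 4, the exponential factor in (4) equals one and type $\pm$ does not occur. By Lemma 5, the partition into singletons has positive probability, and $1-p_k-q_k>0$ for all $k$. The coefficients of $\lambda^{2N}$ in (4) give

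$$\prod_k(1-p_k-q_k)=\prod_k(1-p_k)(1-q_k),$$

whence $p_kq_k=0$ for all $k$.

Put $\bar p_{kl}=1-(1-p_k)(1-p_l)$ and define $\bar q_{kl}$ likewise. The coefficients of $\lambda^{2N-1}$ now give

$$\sum_{k<l}\pi_{kl}\,\big(\bar p_{kl}\bar q_{kl}-p_{\{k,l\}}\bar q_{kl}-q_{\{k,l\}}\bar p_{kl}\big)\prod_{r\ne k,l}(1-p_r-q_r)=0.$$

If $\pi_{kl}p_{\{k,l\}}>0$, Lemma 5 yields $p_k,p_l>0$, so that $\bar q_{kl}=0$. The same holds with $p$ and $q$ exchanged. All the negative terms therefore vanish, and $\pi_{kl}\bar p_{kl}\bar q_{kl}=0$ for every pair. ∎

Let $\Sigma$ be the set of storms $f$ in the support of $\mu$ such that $f_0\ne0$ and each $f_t$ is either zero, or positive and of class $C^d$. This set is invariant under scaling and carries the restriction of $\mu$ to $\{f_0\ne0\}$.

**Theorem 1.** *Let $X$ be a max-stable Markov chain with regular spatial law, and let $y$ be a maximum of finitely many elements of $\Sigma$. Then at least one of the following holds:*

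*(a) every $f\in\Sigma$ with $f_0\le y_0$ satisfies $f_t\le y_t$ for all $t>0$;*

*(b) every $f\in\Sigma$ with $f_0\le y_0$ satisfies $f_t\le y_t$ for all $t<0$.*

*Proof.* Suppose that both fail. We can then choose $A_-$, $A_+$ and $f,f'\in\Sigma$ such that $f_0,f'_0\le y_0$ and

$$y_{-m}(u)<\alpha<f_{-m}(u),\qquad y_n(v)<\beta<f'_n(v).$$

After multiplication by a constant slightly greater than one, the storms making up $y$ still have neighbourhoods of type $0$. Hence $y_0$ is covered, and there is a cover $z$ such that $\nu_-$ and $\nu_+$ both charge $\{h<z\}$.

The sets $A_-$ and $A_+$ are stable under multiplication by constants $c>1$. By the first part of Lemma 4, so are the supports of $\nu_-$ and $\nu_+$, as long as the functions remain covered. We write $\operatorname{ct}(g,z)$ for the set where $g/z$ is maximal.

**Step 1: separation of the contact sets.** We show that there are a cover $z$ and functions $g^-\in\operatorname{supp}\nu_-$ and $g^+\in\operatorname{supp}\nu_+$, both below $z$, such that

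$$\operatorname{ct}(g^-,z)\cap\operatorname{ct}(g^+,z)=\emptyset.\tag{5}$$

Fix three points of $S$. By (2), we can choose non-proportional $g^-,g^+<z$ in the two supports such that each of $g^-/z$ and $g^+/z$ takes three distinct values at these points. One of the points, say $s_0$, then belongs to neither contact set. Scaling up the smaller function if necessary, we may assume that $g^-(s_-)>g^+(s_-)$ and $g^+(s_+)>g^-(s_+)$ for some $s_-,s_+\ne s_0$. Consider

$$h=\max\Big\{(g^-\vee g^+)\,e^{\delta(1+\operatorname{dist}(\cdot,\{s_-,s_+\}))},\ \ c\,z\,e^{-b\operatorname{dist}(\cdot,s_0)}\Big\}.$$

For $\delta>0$ small, $c<1$ close to one and $b$ large, we have $g^-\vee g^+<h<z$ and

$$\operatorname{ct}(g^-,h)=\{s_-\},\qquad\operatorname{ct}(g^+,h)=\{s_+\},\qquad\operatorname{ct}(h,z)=\{s_0\}.$$

Under a small uniform perturbation of $h$, these contact sets stay close to the three points. As $\nu$ has full support, we may perturb $h$ so that it lies in $E_0^\circ$, $\operatorname{supp}\nu_-$ or $\operatorname{supp}\nu_+$. Replacing $z$, $g^-$ or $g^+$, respectively, by $h$ gives (5).

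**Step 2: gluing.** Scale up $g^-$ and $g^+$ so that $\|g^-/z\|=\|g^+/z\|=1$. Let $K_-,K_+$ be disjoint closed neighbourhoods of their contact sets. For $i\in\{-,+\}$, let $\psi_i\in\Psi$ equal $1$ on $K_i$ and $0$ on the other set. By Lemma 1, there is $\eta>0$ such that both functions $ze^{\eta\psi_i}$ are covers. Choose $\delta\in(0,\eta/4)$ such that $e^{4\delta}z$ is covered and $e^{4\delta}g^i<z$ outside $\operatorname{int}K_i$.

Draw $G^i$ from $\nu_i$ conditioned on $e^\delta g^i<G^i<e^{3\delta}g^i$. Let $Y,Y^-,Y^+$ be maxima of admissible families of type $0$ lying within a factor $e^\delta$ of $z$, $ze^{\eta\psi_-}$ and $ze^{\eta\psi_+}$, respectively. All these draws are independent.

By Assumption 3, there is a random function $H$, independent of these three families, whose law is absolutely continuous with respect to $\nu$ and which equals $G^-$ on $K_-$ and $G^+$ on $K_+$. Let $\chi\ge0$ be smooth with zero set $K_-\cup K_+$. Replacing $H$ by $He^{-j\chi}$, for a sufficiently large random integer $j$, preserves these properties and ensures that

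$$H<e^{-\delta}z\quad\text{outside }\operatorname{int}K_-\cup\operatorname{int}K_+.$$

Since $H$ is covered, it lies in $E_0$, $E_-$ or $E_+$ with positive probability. We condition on such an event.

Suppose that $H\in E_0$. Then

$$x=Y\vee H=Y\vee G^-\vee G^+$$

is neutral. There is a cell $k$ won by $H$ in the first decomposition and by $G^-$ in the second. There is also a cell $l$ won by $H$ and by $G^+$. Both scenarios are possible, so Lemma 5 gives $\pi_{kl}p_kq_l>0$. This contradicts Lemma 6.

Suppose that $H\in E_-$. Since $Y^->H$ on $K_-$, we have

$$x=Y^-\vee H=Y^-\vee G^+.$$

By the third part of Lemma 4, $x$ is neutral. Some cell $l$ is won by $H$ in one decomposition and by $G^+$ in the other, so Lemma 5 gives $p_lq_l>0$. This again contradicts Lemma 6. The case $H\in E_+$ is symmetric. ∎

## 4 Classification of the Markovian models

We can now state our main result.

**Theorem 2 (Classification).** *Let $X$ be an ergodic max-stable Markov chain on $S$ with regular spatial law. Then $X$ or $(X_{-t})_{t\in\mathbb Z}$ has the law of a chain satisfying*

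$$X_t(s)=\max\{w(s)X_{t-1}(\phi(s)),\,Z_t(s)\},\qquad t\in\mathbb Z,\ s\in S.\tag{6}$$

*Here $\phi$ is a homeomorphism of $S$, and $w$ is continuous and either positive or identically zero. The $Z_t$ are independent and identically distributed max-stable processes, and $Z_t$ is independent of $(X_r)_{r<t}$.*

*Proof.* We first show that almost every storm evolves deterministically in one direction of time. We then show that the direction is the same for all storms, and identify the evolution.

**Step 1: lifetimes.** The zero function is always covered. By the first part of Lemma 4 and stationarity, $\{t:f_t\ne0\}$ is therefore an interval for a.e. storm. Let

$$L=\sup\{j\ge0:\mu(f_0\ne0,\ f_j\ne0)>0\}.$$

If $L=0$, the $X_t$ are independent and we take $w=0$. Assume that $L\ge1$. We remove from $\Sigma$ the null set of storms for which $\{t:f_t\neq0\}$ is not an interval of length at most $L$.

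Let $\mathcal F_j$ consist of the storms of $\Sigma$ whose interval starts at $-j$, and $\mathcal G_j$ of those whose interval ends at $j$. Put

$$\mathcal F=\bigcup_{0\le j<L}\mathcal F_j,\qquad\mathcal G=\bigcup_{0\le j<L}\mathcal G_j.$$

We take $E(\mathcal F)$ and $E(\mathcal G)$ to be the corresponding unions of the $E(\mathcal F_j)$ and $E(\mathcal G_j)$.

We claim that $\mathcal E=\Sigma\setminus(\mathcal F\cup\mathcal G)$ is null. It is empty if $L<\infty$. Otherwise, it consists of the storms which never vanish, and it is shift-invariant. Suppose that $\mu(\mathcal E)>0$ and fix $v\in S$. If $y=g\in\mathcal E$ satisfies (a) in Theorem 1, then $f_n\le\|f_0/g_0\|\,g_n$ for all $f\in\Sigma$ and $n\ge1$. Consequently,

$$0<\mu(f\in\mathcal E,\,f_0(v)>1)=\mu(f\in\mathcal E,\,f_n(v)>1)\le g_n(v)\,\nu(\|h/g_0\|>1),$$

and $\inf_{n\ge1}g_n(v)>0$. In case (b), $\inf_{n\ge1}g_{-n}(v)>0$. So, with positive probability, $X_t(v)$ is bounded away from zero on a half-line. This contradicts the ergodic theorem and proves the claim.

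Reversing time if necessary, we assume that $\mu(\mathcal F)>0$. By stationarity, $\mu(\mathcal F_0)>0$. The statements about $\mathcal G$ below are needed only if $\mu(\mathcal G)>0$.

**Step 2: max-linear evolution.** For integers $1\le n\le L$, define

$$k_n(v,s)=\inf_{g\in\mathcal F}\frac{g_n(v)}{g_0(s)},\qquad T_nh(v)=\max_{s\in S}k_n(v,s)h(s).$$

Operators of this form are classical in idempotent analysis (Kolokoltsov and Maslov, 1997). The kernel $k_n$ is bounded and upper semicontinuous.

A finite maximum $y$ of elements of $\mathcal F$ has $y_{-m}=0$ for some $m\le L$, whereas some $f\in\Sigma$ has $f_{-m}\ne0$. Such a $y$ violates (b) in Theorem 1, and so satisfies (a).

Let $f\in\Sigma$, $v\in S$ and $\delta>0$. For each $s$, there is $g\in\mathcal F$ with $g_0(s)>f_0(s)$ and $g_n(v)<T_nf_0(v)+\delta$. By compactness, the maximum of finitely many of these $g_0$ exceeds $f_0$, and (a) applies. We obtain

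$$f_n\le T_nf_0\quad(f\in\Sigma),\qquad f_n=T_nf_0\quad(f\in\mathcal F),$$

where the equality uses the definition of $k_n$. In particular, $T_nh$ is positive for all $h\in\mathcal C$.

Write $T=T_1$ and $k=k_1$. For $h\in E(\mathcal F)$, the function $Th$ is $C^1$. By stationarity,

$$\nu(N)=0\quad\Longrightarrow\quad\nu(h\in E(\mathcal F):Th\in N)=0.\tag{7}$$

In the same way, $f_{-1}=T_{-1}f_0$ on $\mathcal G$, for an operator $T_{-1}$ with kernel $k_{-1}$ and analogous properties.

**Step 3: maximisers.** Given $n$ and $h$, we call $s$ a *maximiser for $v$* if $T_nh(v)=k_n(v,s)h(s)$. Let $M_n(h)$ be the set of points which are maximisers for some $v$. We prove two facts.

*(i) For $n=1$ and a.e. $h\in E(\mathcal F)$, no point is a maximiser for all $v$. The same holds for $n=-1$ and a.e. $h\in E(\mathcal G)$.*

Suppose that $h$ and $h'$ have such points $s$ and $s'$, and that their logarithmic gradients are bounded by $b$. Then

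$$\frac{h(s')}{h'(s')}\le\frac{Th}{Th'}\le\frac{h(s)}{h'(s)},$$

so the oscillation of $\log(Th/Th')$ is at most $2b\operatorname{dist}(s,s')$. For fixed distinct $v_0,\dots,v_{d+1}$, the vector $(\log\{Th(v_i)/Th(v_0)\})_{1\le i\le d+1}$ is thus a Lipschitz function of $s$. It lies in a Lebesgue-null subset of $\mathbb R^{d+1}$, and (i) follows from (2) and (7).

*(ii) Let $0\le j<n\le L$ and $h\in E(\mathcal F_0)^\circ$, and let $h'$ lie in the core of a subset of $E(\mathcal G_j)$. Then*

$$\frac{h'(s)}{h(s)}\le\frac{h'(s')}{h(s')}\qquad\text{for all }s\in M_n(h),\ s'\in M_{-1}(h').\tag{8}$$

Otherwise, choose $c>0$ with $ch'(s)>h(s)$ and $ch'(s')<h(s')$. Take $g\in\mathcal F_0$ and $g'\in\mathcal G_j$ with $g_0=h$ and $g'_0=h'$, and let $y=g\vee cg'$. Then $y_n=T_nh$ and $y_{-1}=cT_{-1}h'$.

By Lemma 1, we can raise $h$ slightly near $s$ while remaining in $E(\mathcal F_0)$ and below $y_0$. This strictly increases $T_nh$ at some point, so (a) fails. Raising $h'$ near $s'$ shows in the same way that (b) fails. This contradicts Theorem 1.

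**Step 4: lowering a storm.** Let $D$ be an open ball or the empty set. We say that $E\subset E(\mathcal F)$ *can be lowered off $D$* if, for every smooth $\psi\ge0$ vanishing on $D$, we have $he^{-\psi}\in E(\mathcal F)$ for a.e. $h\in E$.

For a ball $D$, let $E_D$ be the set of $h\in E(\mathcal F_0)^\circ$ with the following property: for every $j<L$, the set $M_n(h)$ meets $D$ for some integer $n\in(j,L]$. We show that $E_D$ can be lowered off $D$.

By Step 1 and (i), a.e. function outside $E(\mathcal F)$ belongs to the core of one of the sets

$$\{h'\in E(\mathcal G_j):\operatorname{diam}M_{-1}(h')>r\},\qquad j<L,\ r>0\text{ rational}.$$

By Assumption 2, it suffices to show that $he^{-\psi}$ lies in no such core when $h\in E_D$. Suppose that it does, and choose $n\in(j,L]$ and $s\in M_n(h)\cap D$. Take $\chi\in\Psi$ equal to $0$ at $s$ and to $1$ at distance at least $r/2$ from $s$. For some $\eta>0$, the function $h'=he^{-\psi-\eta\chi}$ lies in the same core. Some $s'\in M_{-1}(h')$ then has $\chi(s')=1$. The ratio $h'/h$ equals one at $s$ and is less than one at $s'$, contradicting (8).

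**Step 5: the rows of the kernel.** Suppose that $E$ can be lowered off $D$, and let $h^*\in\operatorname{supp}(\nu|_E)$. Since $T$ is continuous for the uniform norm,

$$T(h^*e^{-\psi})\text{ is continuous for every smooth }\psi\ge0\text{ vanishing on }D.\tag{9}$$

We prove that

$$Th^*(v)>\max_{s\in\bar D}k(v,s)h^*(s)\quad\Longrightarrow\quad k(v,\cdot)\text{ is non-zero at exactly one point},\tag{10}$$

where the maximum over the empty set is zero. The idea is that two competing points would make the evolved storm non-differentiable.

Let $s_1\notin\bar D$ be a maximiser for $v$, and suppose that $k(v,s_2)>0$ for some $s_2\ne s_1$. Take a closed ball $U_1$ and an open ball $U\supset U_1$, both centred at $s_1$, such that $\bar U$ avoids $\bar D\cup\{s_2\}$. Put

$$U_2=S\setminus U,\qquad U_0=\bar U\setminus\operatorname{int}U_1,\qquad b_i(\cdot)=\max_{s\in U_i}k(\cdot,s)h(s),\quad i=1,2.$$

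Consider the open condition on $h$

$$\|k\|\max_{U_0}h<b_2(v)<b_1(v).\tag{11}$$

It holds for some $h^*e^{-\psi}$, with $\psi\ge0$ smooth and vanishing on $D$. Indeed, lowering $h^*$ on $U_2$ outside a small neighbourhood of $\bar D$, without changing it at $s_1$, gives the second inequality by upper semicontinuity. A sufficiently deep further lowering on $U_0$, which leaves $s_1$, $s_2$ and $\bar D$ untouched, gives the first.

Let $\chi\in\Psi$ equal $1$ on $U_1$ and $0$ on $U_2$. By Assumption 2 and Fubini's theorem, there is a set of positive measure of functions $h\in E(\mathcal F)$ which satisfy (11) and for which $T(hc^\chi)$ is $C^1$ for a.e. $c\in(0,1)$.

Fix such an $h$. For a sufficiently small such $c$, continuity and (11) show that $T(hc^\chi)=b_2$ near $v$. It then follows in the same way that $Th=b_1$ near $v$. So there is a ball around $v$ on which $b_1>b_2$, both functions are $C^1$, and

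$$T(hc^\chi)=\max\{cb_1,b_2\}\qquad\text{for all }c\in(0,1].$$

If $b_2/b_1$ had a non-zero gradient somewhere in this ball, the right-hand side would fail to be $C^1$ for a whole interval of values of $c$. Hence $b_2/b_1$ is constant there.

Using a countable dense subset of $S$, we find $v'\ne v$ such that, for a set of $h\in E(\mathcal F)$ of positive measure,

$$\frac{Th(v')}{Th(v)}=\frac{b_1(v')}{b_1(v)}=\frac{b_2(v')}{b_2(v)}.$$

The last two ratios are functions of $h|_{U_1}$ and $h|_{U_2}$, respectively. By Assumption 3, they are independent under an equivalent probability measure. Independent random variables can coincide only at common atoms, up to a null set. The common value therefore lies a.e. in a countable set, contradicting (2) and (7). This proves (10).

**Step 6: the maximisers fill the manifold.** Fix a countable base of balls $D$. Almost every $h^*\in E(\mathcal F_0)^\circ$ satisfies (i) and lies in $\operatorname{supp}(\nu|_{E_D})$ whenever it lies in $E_D$. Fix such an $h^*$.

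If $L<\infty$, take $s^*\in M_L(h^*)$. Otherwise, let $s^*$ be a limit point of a sequence $s_n\in M_n(h^*)$. Then $h^*\in E_D$ for every ball $D$ of the base containing $s^*$.

Let $V$ be the set of $v$ for which $s^*$ is not a maximiser in $Th^*(v)$. It is open, and non-empty by (i). For $v\in V$, upper semicontinuity and (10) show that $k(v,\cdot)$ is non-zero at a single point $\phi(v)\ne s^*$. Put $\phi=s^*$ outside $V$.

The map $\phi$ is continuous. Indeed, let $v_j\in V$ tend to $v$, with $\phi(v_j)\to s$. By upper semicontinuity, $s$ is a maximiser for $v$, so $s=\phi(v)$ if $v\in V$. Suppose that $v\notin V$ and $s\ne s^*$, and take $\psi\in\Psi$ equal to $0$ near $s^*$ and to $1$ near $s$. Then

$$T(h^*e^{-\psi})(v_j)\to e^{-1}Th^*(v),\qquad T(h^*e^{-\psi})(v)=Th^*(v),$$

which contradicts (9).

The map $\phi$ is also injective on $V$. Otherwise $Th(v)/Th(v')$ would not depend on $h$ for some $v\neq v'$, contrary to (2) and (7). By invariance of domain, $\phi(V)$ is open. It equals $\phi(S)\setminus\{s^*\}$, so it is also closed in the connected set $S\setminus\{s^*\}$. Therefore

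$$M_1(h^*)\supset\phi(V)=S\setminus\{s^*\}.$$

**Step 7: conclusion.** Suppose that $\mu(\mathcal G)>0$, so that $\mu(\mathcal G_0)>0$. Fix $h'\in E(\mathcal G_0)^\circ$ and $s'\in M_{-1}(h')$. By Step 6 and (8), the function $h'/h^*$ is maximal at $s'$ for a.e. $h^*\in E(\mathcal F_0)$. Then $\nabla\log h^*(s')$ takes a single value on a set of positive measure, contrary to (2).

Hence $\mathcal G$ is null and $E(\mathcal F)$ has full measure. We may thus apply Step 5 with $E=E(\mathcal F)$, $D=\emptyset$ and any $h^*\in\mathcal C$. It gives $Th=w\cdot(h\circ\phi)$ for a positive function $w$ and a map $\phi$, and shows that $Th$ is continuous for every $h\in\mathcal C$. So $w$ and $\phi$ are continuous. As in Step 6, $\phi$ is injective, and it is a homeomorphism of $S$ by invariance of domain.

We have shown that a.e. storm satisfies $f_t=w\cdot(f_{t-1}\circ\phi)$ whenever $f_{t-1}\ne0$. Let $Z_t$ be the maximum of $f_t$ over the storms of $\Phi$ which start at date $t$. Then (6) holds. The independence properties follow because these sets of storms are disjoint. ∎

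The argument also extends the ergodic case of the theorem of Dombry and Eyi-Minko (2014) to several sites.

**Theorem 3.** *Let $S$ instead be a finite set with at least two points, and assume that $\nu$ is equivalent to Lebesgue measure on $(0,\infty)^S$. Then every ergodic max-stable Markov chain with this spatial law satisfies the conclusion of Theorem 2, with $\phi$ a permutation.*

*Proof.* Take the points of $S$ as cells and regard all functions as smooth. Ties have measure zero and Assumptions 2 and 3 hold, so Lemmas 1 and 3–6 remain valid.

For a.e. $x$, all the $\pi_{kl}$ are positive, and $p_k$ is proportional to the integral of the density of $\nu_-$ over the face $\{h\le x,\ h(k)=x(k)\}$. Suppose that $x$ is covered and $\nu_-(h<x)>0$. Among covered functions, this density remains positive when one moves outwards along a ray, so $p_k>0$ for some $k$. The same holds for $\nu_+$ and the $q_l$.

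If both measures charged the functions below some cover, an admissible family of type $0$ close to that cover would thus contradict Lemma 6. This proves Theorem 1 in the present setting. Steps 1 and 2 of the previous proof, as well as (8), follow unchanged.

By (7), for a.e. $h\in E(\mathcal F)$, distinct sites $v$ have no common maximiser. Hence $M_1(h)=S$. Likewise, $M_{-1}(h')=S$ for a.e. $h'\in E(\mathcal G)$. If $\mu(\mathcal G)>0$, then (8) would make a.e. $h\in E(\mathcal F_0)$ proportional to a fixed $h'$, which is impossible. So $E(\mathcal F)$ has full measure.

Applying (7) to functions with one dominant coordinate shows that each column of $k$ has at most one non-zero entry. Each row has at least one, so $k$ is a weighted permutation matrix. ∎

For Brown–Resnick laws, $w$ and $\phi$ can be determined completely.

**Theorem 4.** *Let $Z$ have a Brown–Resnick law with variogram $\Gamma$, and assume that this law is regular or satisfies the assumptions of Theorem 3. The ergodic max-stable Markov chains with this spatial law are, in distribution, exactly the stationary solutions of*

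$$X_t(s)=\max\{aX_{t-1}(\phi(s)),\,(1-a)Z_t(s)\}\tag{12}$$

*and their time reversals. Here $a\in[0,1)$, the $Z_t$ are independent copies of $Z$, and $\phi$ is a homeomorphism preserving $\Gamma$.*

*If $S=\mathbb S^2$ and $\Gamma$ is isotropic, these homeomorphisms are exactly the orthogonal transformations. This applies, in particular, to Whittle–Matérn fields of smoothness greater than two.*

*Proof.* Start from (6). The case $w=0$ gives $a=0$. Otherwise, the image of $\nu$ under $T$ is $\mu(f_1\in\cdot\,,f_0\ne0)$, which is at most $\nu$.

Fix $s\ne s'$, restrict both measures to $\{h(s)>1\}$ and consider $\log\{h(s')/h(s)\}$. Writing $\Gamma_0=\Gamma(s,s')$ and $\Gamma_1=\Gamma(\phi(s),\phi(s'))$, we obtain the inequality between measures

$$w(s)\,\mathcal N\Big(\log\frac{w(s')}{w(s)}-\frac{\Gamma_1}2,\ \Gamma_1\Big)\le\mathcal N\Big(-\frac{\Gamma_0}2,\ \Gamma_0\Big).$$

Comparing the tails gives $\Gamma_1\le\Gamma_0$. It also shows that the means are equal if $\Gamma_1=\Gamma_0$.

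By (2), $\sqrt\Gamma$ is a metric, and $S$ is compact for it. A surjective non-expanding self-map of a compact metric space is an isometry (Burago et al., 2001, Theorem 1.6.15). Hence $\phi$ preserves $\Gamma$, and $w$ equals a constant $a$. The image of $\nu$ under $T$ is then $a\nu$. The innovation in (6) therefore has exponent measure $(1-a)\nu$, which is non-zero since $\mu(\mathcal F_0)>0$.

Conversely, the stationary solution of (12) is $\bigvee_{j\ge0}(1-a)a^jZ_{t-j}\circ\phi^j$. It is max-stable and Markov, and has the spatial law of $Z$. It is ergodic as a factor of an independent sequence.

Finally, in the isotropic case on $\mathbb S^2$, Assumption 1 and (2) give $\Gamma(s,s')\sim c\operatorname{dist}(s,s')^2$ near the diagonal, with $c>0$. A homeomorphism preserving $\Gamma$ thus preserves lengths and is orthogonal. Every orthogonal map preserves $\Gamma$. ∎

In continuous time, we recover exactly the parameters used by Embrechts et al. (2016) and Koch and Robert (2019). Let $R_{\theta,\mathbf u}$ denote the rotation of angle $\theta$ around the axis $\mathbf u$.

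**Corollary 1.** *Let $(X_t)_{t\in\mathbb R}$ be a stationary, mixing, max-stable Markov process in $\mathcal C$ which is continuous in probability. Assume that its spatial law is a regular isotropic Brown–Resnick law on $\mathbb S^2$. Then, up to time reversal, there are $a\in(0,1)$, $\theta\in\mathbb R$ and $\mathbf u\in\mathbb S^2$ such that, for all $t>0$,*

$$(X_0,X_t)\overset d=\big(X_0,\ \max\{a^tX_0\circ R_{\theta t,\mathbf u},\,(1-a^t)Z\}\big),$$

*where $Z$ is an independent copy of $X_0$.*

*Proof.* Theorem 4 applies to each chain $(X_{j\delta})_{j\in\mathbb Z}$, with $\delta=2^{-n}$, and provides parameters $a_\delta$ and $R_\delta$. When $a_\delta>0$, the exponent measure determines these parameters and the direction of time. Iterating the recursion gives $a_\delta=a_{\delta/2}^2$, and continuity in probability excludes $a_\delta=0$. The direction is therefore the same for all $\delta$, say forward, and we have $a_\delta=a^\delta$ and $R_\delta=R_{\delta/2}^2$.

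Since $X_\delta\ge a^\delta X_0\circ R_\delta$, any limit point $R$ of $R_\delta$ as $\delta\to0$ satisfies $X_0\ge X_0\circ R$ a.s. By full support, $R$ is the identity. Thus $R_\delta=\exp(\delta B)$ for a single skew-symmetric matrix $B$. This proves the claim for dyadic $t$, and continuity extends it to all $t$. ∎

Theorem 4 has direct consequences for modelling. With a regular isotropic Brown–Resnick spatial law, no ergodic max-stable Markov chain can display differential rotation, location-dependent persistence or random deformation of the storms. No such chain is time-reversible unless its dates are independent.

**Remark 1.** The regularity assumption cannot simply be dropped. Consider the spatial law of Koch and Robert (2019), whose storms are multiples of $s\mapsto\exp(\kappa\,\mathbf m\cdot s)$, with $\kappa>0$ and $\mathbf m$ uniform on $\mathbb S^2$. Let the $N_t$ be independent copies of the maximum of the storms centred in the northern hemisphere, and let $R$ be the reflection in the equator. Then

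$$X_t=N_t\vee(N_{t-1}\circ R)$$

is stationary, ergodic and max-stable, with that spatial law.

A storm is determined by its values on any open set, so $X_0$ determines the visible storms. Given $X_0$, the hidden northern and southern storms form independent Poisson processes. Outside date $0$, the former affect only the future and the latter only the past. Hence $X$ is Markov. However, $X_0$ is independent of $X_2$ but not of $X_1$, which is impossible for (6) and for its reversal.

## 5 Conclusion

For regular spatial laws on compact connected manifolds without boundary, max-stability, ergodicity and the Markov property force a first-order max-autoregression, up to time reversal. For the Whittle–Matérn Brown–Resnick laws of Proposition 1, the dynamics is determined by one damping coefficient, one orthogonal matrix and the direction of time. A richer stationary ergodic dynamics with these margins must give up either joint max-stability or the Markov property.

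Our proof uses the finiteness of the number of cells. It therefore covers neither non-differentiable storms on a continuum, such as those associated with power variograms of exponent less than two, nor non-compact spaces such as the plane. Whether the classification extends to these cases remains open.
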